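# Which Networks Admit a Distributed KYP-Lemma? – A Classification of Bounded-Degree Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the classes of bounded-degree graphs on which strict positive realness of an interconnected system can be verified by local conditions whose radius does not grow with the network. The conditions may have any form, provided that they are convex, have variables attached to nearby coordinates, and are invariant under sign changes of coordinates. One radius suffices for all strictly positive real networks if and only if the graphs are uniformly tree-like. A radius depending only on the feasibility margin $\epsilon$ suffices if and only if the graphs have Yu's property A, and in that case explicit local LMIs achieve it. For planar graphs and grids, the optimal radius is of order $1/\epsilon$.

## 1 Introduction

The Kalman-Yakubovich-Popov (KYP) Lemma turns frequency-domain properties into linear matrix inequalities [2]. It underlies the circle criterion, and with it the nonlinear observers of [3].

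For a large network, one would like to replace the single global LMI by small conditions owned by the subsystems. Dissipativity methods [4], [5], [6] do so for structured storage functions. Chordal methods [7], [8] decompose a given sparse inequality exactly, but their blocks grow with the network already on square grids.

In their work on distributed circle criterion observers, Wu and Allgöwer [1] found block-diagonal storage functions too restrictive for the equality constraint of the strictly positive real (SPR) property. Their distributed KYP-Lemma therefore admits cross terms between neighbours. It is a sufficient condition, and its conservativeness was expected to be small [1, Remark 4]. This leaves open whether *any* local conditions can come close to the centralized KYP-Lemma, uniformly in the size of the network.

We answer this question for graphs of bounded degree and for all *local tests*. These are convex, sign-invariant feasibility problems with locally attached variables (Section 2.3). Their storage functions need not be quadratic, and their multipliers may have any order. There are three regimes.

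1. On uniformly tree-like graphs, and only there, a test of fixed radius accepts exactly the SPR networks. It uses frequency-dependent variables.
2. On graphs with property A, LMIs of radius $R(\epsilon)$ verify every network whose normalized centralized LMI has margin $\epsilon$. The SPR equality is kept exactly, and performance channels may be included. For planar graphs and grids, $R(\epsilon)$ is of order $1/\epsilon$, and no local test does better.
3. On every other class, including every family of expanders, there are networks with a fixed margin and bounded subsystem order that no test of a prescribed radius can tell from unstable networks.

Property A was introduced by Yu [9]; see [10] for a survey. The closest mathematical results are its characterizations by operator norm localization [11] and by equality of the maximal and reduced Roe algebras [12]; see also [13]. The latter concern, roughly, the approximation of positive band operators by sums of squares of band operators, which is one particular kind of certificate. They are not used here. To cover tests of unspecified form, we construct a stable and an unstable network that are *exactly* equivalent on every neighbourhood. The construction uses ideas from [14]–[17], credited where they enter.

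Section 2 fixes the setting. Section 3 presents the basic obstruction and a motivating example. Section 4 develops the distributed KYP-Lemma, and Section 5 proves the converse results and the classification. Section 6 contains the example that determines the optimal radius.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm, and $\operatorname{He}X=X+X^\top$. Matrix inequalities refer to definiteness.

### 2.1 Interconnection graphs

Let $\mathfrak G$ be a class of finite, connected, undirected graphs $\mathcal G=(\mathcal V,\mathcal E)$ with degrees at most $\Delta$, where $\Delta\ge2$. The ball of radius $R$ around node $k$ is denoted by $\mathcal N_R(k)$. It has at most $\Delta^{R+1}$ nodes. Diameters of subsets are measured in $\mathcal G$.

The class is **uniformly tree-like** if there is a $\tau$ such that each of its graphs has a partition into sets of diameter at most $\tau$ whose quotient graph is a tree.

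An **$(R,\eta)$-partition of unity** is a finite family of functions $f_a:\mathcal V\to[0,1]$, each supported in a ball of radius $R$, such that

$$\sum_a f_a(k)^2=1\quad(k\in\mathcal V),\qquad \sum_a\big(f_a(k)-f_a(j)\big)^2\le\eta^2\quad(kj\in\mathcal E).\tag{1}$$

The class has **property A** if for every $\eta>0$ there is an $R$ such that all its graphs have an $(R,\eta)$-partition of unity. Planar graphs and graphs of uniformly subexponential growth have property A, while families of expanders do not [10], [14].

### 2.2 System model

As in [1], a *network* $\Sigma=(A,B,E)$ on $\mathcal G$ is a system

$$\dot x_k=\sum_{j\in\mathcal N_1(k)}A_{kj}x_j+B_ku_k,\qquad y_k=\sum_{j\in\mathcal N_1(k)}E_{kj}x_j,$$

with $x_k\in\mathbb R^{n_k}$ and $u_k,y_k\in\mathbb R^{q_k}$. Zero dimensions are allowed. Matrices with the block pattern of $A$ are called *sparse*. We normalize

$$\|A\|\le1,\qquad B^\top B=I.$$

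If the $B_k$ have full column rank, this is achieved by rescaling time and changing the local port coordinates.

Let $G(s)=E(sI-A)^{-1}B$. The network is **SPR** if $A$ is Hurwitz and, for some $\delta>0$,

$$G(\mathrm i\omega)+G(\mathrm i\omega)^*\ge\frac{\delta}{1+\omega^2}I\qquad(\omega\in\mathbb R).\tag{2}$$

It has **margin** $\epsilon\in(0,1]$ if some symmetric, possibly dense, matrix $P$ satisfies

$$\epsilon I\le P\le I,\qquad \operatorname{He}(PA)\le-\epsilon I,\qquad PB=E^\top.\tag{3}$$

Lemma 2 below bounds the margin in terms of frequency-domain data, independently of the dimension.

### 2.3 Problem statement

A *sign change* $s$ reverses some state coordinates and some input-output pairs. It maps $\Sigma$ to $s\Sigma=(S_xAS_x,\,S_xBS_u,\,S_uES_x)$, where $S_x,S_u$ are diagonal with entries $\pm1$.

**Definition 1.** Fix $\mathcal G$ and the subsystem dimensions. A **local test of radius $R\ge1$** assigns the following to each node $k$.

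- A variable $z_k$ in a real vector space of any dimension. The sign changes act linearly on this space, and only through their signs at nodes in $\mathcal N_R(k)$.
- For every network $\Sigma$, a constraint $(z_j)_{j\in\mathcal N_R(k)}\in\mathcal C_k(\Sigma)$. The set $\mathcal C_k(\Sigma)$ is convex, depends on $\Sigma$ only through the blocks indexed within $\mathcal N_R(k)$, and satisfies $\mathcal C_k(s\Sigma)=s\,\mathcal C_k(\Sigma)$.

The test *accepts* $\Sigma$ if its constraints are jointly feasible. It is *sound* if it accepts only SPR networks.

A test may be tailored to the entire graph, and its dependence on the data need not be continuous. The conditions of [1, Theorem 2] are an example, when taken with fixed scalar parameters, zero weights and the LMI of [1, Remark 3]. So are local dissipation inequalities whose unknown storage functions and supply rates are arbitrary functions of nearby signals.

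**Remark 1.** Some restriction on the variables is unavoidable. Otherwise each node could hold a copy of the whole model, kept consistent by equality constraints, and solve the centralized problem. Definition 1 excludes this, since a copy of a distant entry of $A$ would have to change sign with distant coordinates. Our converse results make no claim about such schemes or about non-convex tests.

**Problem 1.** Determine the classes $\mathfrak G$ for which, on all graphs of the class and for all subsystem dimensions,

(i) sound local tests of one fixed radius accept all SPR networks;

(ii) for each $\epsilon$, sound local tests of a radius $R(\epsilon)$ accept all networks with margin $\epsilon$.

## 3 An obstruction to local tests

### 3.1 Indistinguishable networks

Let $U$ be the set of scalar state coordinates. Given $R$, call two coordinates *close* if their nodes have distance at most $4R$. A **local sign rule** is a symmetric function $h(u,v)\in\{0,\pm1\}$ on close pairs such that $h(u,u)=1$ and, for pairwise close $u,v,w$,

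$$h(u,v)h(v,w)\ne0\quad\Longrightarrow\quad h(u,w)=h(u,v)h(v,w).\tag{4}$$

**Lemma 1.** *Let $\Sigma^\pm=(A^\pm,B,B^\top)$ be networks in which $B$ consists of columns of the identity. Suppose that $A^+$ and $A^-$ have the same zero entries, and that $A^+_{uv}=h(u,v)A^-_{uv}$ on their nonzero entries, for a local sign rule $h$. Then every local test of radius $R$ that accepts $\Sigma^-$ also accepts $\Sigma^+$.*

**Proof.** For a set $X\subseteq U$ of pairwise close coordinates, put

$$\Omega_X=\{s\in\{\pm1\}^X:\ s_us_v=h(u,v)\text{ whenever }h(u,v)\neq0\}.$$

By (4), the relation $h\ne0$ is an equivalence relation on $X$, and an element of $\Omega_X$ is specified by one free sign per class. Hence $\Omega_X$ is nonempty. For $X'\subseteq X$, the uniform distribution on $\Omega_X$ restricts to the uniform distribution on $\Omega_{X'}$. We regard $s\in\Omega_X$ as a sign change by extending it with $+1$ and giving each port the sign of its state.

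Let $(z_j)$ be feasible for $\Sigma^-$. Define $z_j'$ as the average of $sz_j$ over $s\in\Omega_{X_j}$, where $X_j$ consists of the coordinates in $\mathcal N_R(j)$.

Fix $k$, and let $X$ consist of the coordinates in $\mathcal N_{2R}(k)$. For each $s\in\Omega_X$, the networks $s\Sigma^-$ and $\Sigma^+$ agree on $\mathcal N_R(k)$. Therefore

$$(sz_j)_{j\in\mathcal N_R(k)}\in\mathcal C_k(s\Sigma^-)=\mathcal C_k(\Sigma^+).$$

Since $X_j\subseteq X$, the average of the left side over $\Omega_X$ is $(z_j')_{j\in\mathcal N_R(k)}$. By convexity it belongs to $\mathcal C_k(\Sigma^+)$. ∎

Locally consistent distributions play a similar role in lower bounds for linear programming hierarchies [17].

### 3.2 A motivating example

Let $\mathcal G$ be $\Delta$-regular, with $\Delta\ge3$ and girth greater than $12R$. By [18], its edges can be signed so that all eigenvalues of the signed adjacency matrix $T$ are at most $2\sqrt{\Delta-1}$. The network

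$$A^-=\frac{\theta T-I}{1+\theta\Delta},\qquad B=E=I,$$

is then SPR for $0<\theta<1/(2\sqrt{\Delta-1})$.

The product of the signs along shortest paths is a local sign rule. It turns $T$ into the unsigned adjacency matrix, which has the eigenvalue $\Delta$. By Lemma 1, no sound test of radius $R$ accepts the network for $\theta\ge1/\Delta$. On this example, no such test improves on diagonal dominance.

Section 5 shows that a similar obstruction occurs in every class without property A, however many short cycles its graphs contain.

## 4 A distributed KYP-Lemma

### 4.1 The centralized condition

We first relate (2) and (3) with constants that are independent of the dimension.

**Lemma 2.** *If $P>0$, $\operatorname{He}(PA)<0$ and $PB=E^\top$, then the network is SPR. Conversely, suppose that $A$ is Hurwitz, $\|E\|\le1$, and that for some $\delta\in(0,1]$ we have (2) and*

$$\|(\mathrm i\omega I-A)^{-1}\|\le\frac1{\delta\sqrt{1+\omega^2}}\qquad(\omega\in\mathbb R).$$

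*Then, after multiplying $y$ by a positive constant, the network has margin $\delta^6/128$.*

**Proof.** In the first statement, $A$ is Hurwitz by Lyapunov's theorem. If $\mathrm i\omega x=Ax+Bu$, then $2\operatorname{Re}u^*Ex=-x^*\operatorname{He}(PA)x$ and $|u|\le(1+|\omega|)|x|$. This gives (2).

For the converse, let $\mathrm i\omega x=Ax+Bu+v$ and $\nu=|u|/\sqrt{1+\omega^2}$. Then $|x|\le(\nu+|v|)/\delta$, and

$$2\operatorname{Re}u^*Ex\ \ge\ \delta\nu^2-\frac{2\nu|v|}{\delta}\ \ge\ \frac{\delta\nu^2}{2}-\frac{2|v|^2}{\delta^3}\ \ge\ \frac{\delta^3}4|x|^2-\frac3{\delta^3}|v|^2.\tag{5}$$

Letting $\omega\to\pm\infty$ in (2) shows that $EB$ is symmetric. Hence $P_0=\operatorname{He}(BE)-B(EB)B^\top$ is symmetric, and $P_0B=E^\top$. Put $a=\delta^3/8$, $b=4/\delta^3$ and

$$q(x,v)=2\operatorname{Re}x^*P_0(Ax+v)+a|x|^2-b|v|^2.$$

Complete $B$ to an orthogonal matrix $[B\ B_\perp]$. Use $\xi=B_\perp^\top x$, $B^\top x$ and $v'=Ax+v+x$ as new coordinates for $(x,v)$, and consider the Hurwitz system

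$$\dot\xi=-\xi+B_\perp^\top v'=B_\perp^\top(Ax+v)$$

with inputs $(B^\top x,v')$. Its harmonic solutions satisfy $\mathrm i\omega x=Ax+Bu+v$ for some $u$. On them, the first term of $q$ equals $-2\operatorname{Re}u^*Ex$. By (5), $q$ is negative definite on these solutions, uniformly in $\omega$.

Under this condition, the strict KYP-Lemma [2] provides a symmetric $X$ such that $2\xi^\top X\dot\xi+q$ is negative definite in all variables. Set $P=P_0+B_\perp XB_\perp^\top$ and maximize over $v$. This gives

$$PB=E^\top,\qquad \operatorname{He}(PA)+aI+P^2/b<0.$$

Since $A$ is Hurwitz, $P>0$. Testing with eigenvectors shows that each eigenvalue $p$ of $P$ satisfies $a+p^2/b<2p$, so $a/2<p<2b$. Dividing $P$ and $E$ by $2b$ gives (3) with $\epsilon=a/(4b)$. ∎

### 4.2 Local LMI conditions

To include robust performance, add a term $Fw$ to the dynamics, where $w=(w_k)$ and $F$ is sparse. Let $M$ be a sparse symmetric matrix acting on $(x,w)$, and define

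$$J=[I\ \ 0],\qquad\bar A=[A\ \ F],\qquad\Psi(P)=\operatorname{He}(J^\top P\bar A)+M.$$

The choice $M=\operatorname{diag}(W,-\gamma^2I)$ expresses $\mathcal H_\infty$-performance. Without $w$ and with $M=0$, we have $\Psi(P)=\operatorname{He}(PA)$.

The **LMIs of radius $R$** ask for symmetric matrices $P_k,Q_k$, indexed by the coordinates in $\mathcal N_R(k)$ and extended by zero in sums, such that

$$P_k>0,\quad Q_k>0,\qquad\Big(\sum_kP_k\Big)B=E^\top,\qquad\Psi\Big(\sum_kP_k\Big)+\sum_kQ_k=0.\tag{6}$$

Node $k$ checks its two inequalities and block row $k$ of the two equations. In the SPR case this is a local test of radius $2R+1$, and it is sound by Lemma 2.

**Theorem 1 (Distributed KYP-Lemma).** *If (6) is feasible, then $P=\sum_kP_k$ satisfies $P>0$, $PB=E^\top$ and $\Psi(P)<0$.*

*Conversely, let $\|\bar A\|,\|M\|\le1$ and $0<\epsilon\le1$, and suppose that some symmetric $P$ satisfies*

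$$\epsilon I\le P\le I,\qquad PB=E^\top,\qquad\Psi(P)\le-\epsilon I.$$

*If $\mathcal G$ has an $(R,\eta)$-partition of unity with $\eta\le\epsilon/(4\Delta+4)$, then the LMIs of radius $R+1$ are feasible.*

The proof adapts the IMS localization of Schrödinger operators [19]. The two additional difficulties are that $P$ is dense and that localization destroys the equality $PB=E^\top$.

**Proof.** The first statement is immediate. For the second, put $\kappa=\Delta+1$. Let $\mathcal K$ be the cone of sums of positive semidefinite matrices, each supported on a ball of radius $R+1$. Let $[\![X]\!]$ be the largest row or column sum of the numbers $\|X_{kj}\|$. This norm is submultiplicative, and $[\![\bar A]\!]\le\kappa$.

If $X$ is symmetric and $X_{kj}=0$ for nodes at distance greater than 2, then

$$[\![X]\!]\,I\pm X\in\mathcal K.\tag{7}$$

Indeed, subtract the positive semidefinite matrix $\begin{bmatrix}\|X_{kj}\|I&\pm X_{kj}\\\pm X_{kj}^\top&\|X_{kj}\|I\end{bmatrix}$ for each unordered pair $k\ne j$. The remainder is block-diagonal and positive semidefinite.

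*Step 1: Localization.* Regard each $f_a$ as a diagonal matrix, and put $\mathcal T(X)=\sum_af_aXf_a$. Then $\mathcal T(I)=I$, and $\mathcal T$ maps positive semidefinite matrices into $\mathcal K$. By (1), it multiplies block $(k,j)$ by $1-\frac12\sum_a(f_a(k)-f_a(j))^2$. Hence

$$[\![X-\mathcal T(X)]\!]\le\kappa\eta^2/2\qquad\text{for sparse }X\text{ with }\|X\|\le1.\tag{8}$$

*Step 2: The equality constraint.* The $f_a$ commute with $B$, so $\mathcal T(P)B=\mathcal T(E^\top)$. Let $Y=E^\top-\mathcal T(E^\top)$. Since $B^\top E^\top=B^\top PB$ is symmetric, so is $B^\top Y$. The sparse symmetric matrix

$$Z=\operatorname{He}(YB^\top)-B(B^\top Y)B^\top$$

therefore satisfies $ZB=Y$. As $\|E\|\le\|P\|\le1$, (8) gives $[\![Z]\!]\le3\kappa\eta^2/2\le\epsilon/2$.

Put $P'=\mathcal T(P)+Z$. Then $P'B=E^\top$, and by (7),

$$P'-\tfrac\epsilon2I=\mathcal T(P-\epsilon I)+\big(\tfrac\epsilon2I+Z\big)\in\mathcal K.$$

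*Step 3: The dissipation inequality.* Let $D_a=f_a\bar A-\bar Af_a$. Expanding gives

$$\begin{aligned}-\Psi(P')={}&\mathcal T\big(-\Psi(P)-\epsilon I\big)\\&+\sum_a\Big[\tfrac\epsilon2f_a^2+\tfrac2\epsilon D_a^\top D_a-\operatorname{He}(f_aJ^\top PD_a)\Big]+\tfrac\epsilon2I-X,\end{aligned}$$

where

$$X=\tfrac2\epsilon\sum_aD_a^\top D_a+\big(M-\mathcal T(M)\big)+\operatorname{He}(J^\top Z\bar A).$$

The first term of the expansion belongs to $\mathcal K$. Each bracket is supported on a ball of radius $R+1$, and it is positive semidefinite because $\|PJ\|\le1$.

Block $(k,j)$ of $\sum_aD_a^\top D_a$ equals

$$\sum_l\bar A_{lk}^\top\bar A_{lj}\sum_a\big(f_a(l)-f_a(k)\big)\big(f_a(l)-f_a(j)\big).$$

By (1) and the Cauchy-Schwarz inequality, $[\![\sum_aD_a^\top D_a]\!]\le\kappa^2\eta^2$. Thus $X$ vanishes beyond distance 2, and

$$[\![X]\!]\le\frac{2\kappa^2\eta^2}\epsilon+\frac{\kappa\eta^2}2+3\kappa^2\eta^2\le\frac{11}{32}\epsilon.$$

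By (7), $-\Psi(P')-\frac\epsilon8I\in\mathcal K$.

Finally, collect the terms of both decompositions by the centres of their balls. Share the remaining multiple of the identity at each node equally among all balls of radius $R+1$ that contain it. This gives positive definite $P_k,Q_k$ satisfying (6). ∎

**Corollary 1.** *On planar graphs of degree at most $\Delta$, and on rectangular grids of fixed dimension, the converse part of Theorem 1 holds with LMIs of radius at most $C/\epsilon$. The constant $C$ depends only on $\Delta$ or on the dimension of the grid.*

**Proof.** For these graphs there are constants $c,m$ with the following property. For each integer $t\ge1$, the nodes can be covered by sets $V_a$ of diameter at most $ct$, such that every ball of radius $t$ meets at most $m$ of them. For grids, take cubes of side $2t$. For planar graphs, this follows from their Assouad-Nagata dimension being at most 2 [20].

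Put $g_a(k)=\max\{0,t-\operatorname{dist}(k,V_a)\}$. The vector $g(k)=(g_a(k))_a$ has norm at least $t$, and it changes by at most $\sqrt{2m}$ along an edge. Hence $f_a(k)=g_a(k)/|g(k)|$ is a $\big((c+1)t,\,2\sqrt{2m}/t\big)$-partition of unity. Choose $t$ of order $1/\epsilon$. ∎

**Remark 2.** For given gains, the error dynamics of the estimators in [1] form a network with $B_k=-B_\phi$. If $B_\phi$ has full column rank and each estimator is given its own copy of the disturbance, Theorem 1 applies to their circle criterion and $\mathcal H_\infty$ conditions. It concerns verification and does not make the design of the gains convex.

### 4.3 Exact conditions on tree-like graphs

On tree-like graphs, no margin is needed. The argument is a frequency-wise chordal decomposition, as in [7], [21].

**Theorem 2.** *Suppose that $\mathcal G$ has a partition into sets of diameter at most $\tau$ whose quotient is a tree. Then a local test of radius $R=2\tau+2$ accepts exactly the SPR networks on $\mathcal G$.*

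**Proof.** By Finsler's lemma, a network is SPR if and only if there are $\delta>0$ and a real function $\theta$ such that all the Hermitian forms

$$\begin{gathered}|(sI-A)x|^2\qquad(\operatorname{Re}s\ge0),\\2\operatorname{Re}u^*Ex-\frac{\delta|u|^2}{1+\omega^2}+\theta(\omega)\,|(\mathrm i\omega I-A)x-Bu|^2\qquad(\omega\in\mathbb R)\end{gathered}$$

are positive definite, in $x$ and in $(x,u)$ respectively.

The test requires each form to be a sum of positive definite forms on the balls $\mathcal N_R(k)$. Node $k$ holds its summands, as functions of $s$ and $\omega$. It also holds copies of $\delta$ and $\theta$, which must agree with those of its neighbours. Checking the identities by block rows gives a sound local test.

It remains to decompose a positive definite matrix whose blocks vanish beyond distance 2. Such a matrix couples only parts at distance at most 2 in the quotient tree. Subtract a small multiple of $I$, root the tree, and perform block Cholesky elimination of the parts in order of decreasing depth.

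When a part is eliminated, it is coupled only to its parent, its grandparent and its siblings. Any two of these are at tree distance at most 2, so the pattern is preserved. The positive semidefinite term that is split off is supported on the parent and its neighbouring parts, hence on a ball of radius $2\tau+1$. Sharing out the multiple of $I$ as before makes all summands positive definite. ∎

## 5 Classification of the topologies

### 5.1 Classes without property A

**Theorem 3.** *Suppose that $\mathfrak G$ does not have property A. Then there are $\epsilon_0>0$ and $n_0$ such that, for every $R$, some graph of $\mathfrak G$ carries two networks $\Sigma^\pm=(A^\pm,I,I)$ with symmetric $A^\pm$ and all $n_k\le n_0$, for which:*

1. *$\Sigma^-$ has margin $\epsilon_0$, with $P=I$;*
2. *$A^+$ has the eigenvalue $\epsilon_0/2>0$;*
3. *every local test of radius $R$ that accepts $\Sigma^-$ also accepts $\Sigma^+$.*

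The failure thus occurs even when a diagonal storage function exists. We prepare the proof with three lemmas. The first is known from [14], [15], and we include a proof in our normalization.

**Lemma 3.** *If $\mathfrak G$ does not have property A, there is an $\alpha>0$ with the following property. For every $K$, some graph of $\mathfrak G$ has a nonempty subgraph $\mathcal H$ in which every set $X$ of at most $K$ vertices has at least $\alpha|X|$ outgoing edges.*

**Proof.** Suppose not. Then for each $\alpha$ there is a $K(\alpha)$ such that every subgraph with $N$ vertices can be split into sets of size at most $K(\alpha)$ by cutting at most $\alpha N$ edges. To see this, repeatedly remove a small set with few outgoing edges.

Fix $\mathcal G\in\mathfrak G$ with at least one edge, an integer $m\ge2$, and positive edge weights with sum 1. Let $\mu(k)$ be the total weight at node $k$, so that $\sum_k\mu(k)=2$. Call $\lfloor\log_m\mu(k)\rfloor$ the level of $k$. We cut edges in three stages.

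- Cut the edges whose endpoint levels differ by at least 2. Each has weight at most $\mu(k)/m$, where $k$ is its higher endpoint. The cost is at most $2\Delta/m$.
- Cut the edges between levels $l$ and $l+1$ for all $l$ in the cheapest residue class modulo $m$. The cost is at most $1/m$.
- The remaining edges lie within groups of $m$ consecutive levels, on which $\mu$ varies by a factor of at most $m^m$. Split each group with $\alpha=m^{-m-1}$. The total cost is at most $2/m$.

We obtain a partition into connected sets of size at most $K=K(m^{-m-1})$, with cut weight at most $p=(2\Delta+3)/m$. By continuity, the same holds for nonnegative weights. The minimax theorem now gives a random partition $\mathcal P$ of this kind that cuts each edge with probability at most $p$.

The functions $\sqrt{\Pr(\mathcal P)}\,\mathbf 1_X$, indexed by the pairs $X\in\mathcal P$, form a $(K,\sqrt{2p})$-partition of unity. Since $m$ is arbitrary, $\mathfrak G$ has property A, a contradiction. ∎

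For edge signs $\sigma_{uv}=\pm1$, define the signed Laplacian by

$$x^\top L_\sigma x=\sum_{uv}(x_u-\sigma_{uv}x_v)^2.$$

We write $L$ when all signs are $+1$. The next lemma is a signed Cheeger inequality, cf. [22].

**Lemma 4.** *Consider a signed graph with degrees at most $D$, and a vertex set $X$. Suppose that*

$$\sum_{uv}|s_u-\sigma_{uv}s_v|\ge\alpha\sum_u|s_u|$$

*for all $\{0,\pm1\}$-vectors $s$ supported in $X$. Then $x^\top L_\sigma x\ge\alpha^2|x|^2/(2D)$ for all $x$ supported in $X$.*

**Proof.** Apply the hypothesis to $s_u=\operatorname{sign}(x_u)\mathbf 1_{\{x_u^2>t\}}$, and integrate over $t>0$. This gives

$$\alpha|x|^2\le\sum_{uv}|x_u-\sigma_{uv}x_v|\,(|x_u|+|x_v|)\le\sqrt{x^\top L_\sigma x}\,\sqrt{2D}\,|x|.\qquad∎$$

The third lemma routes a graph of large girth through $\mathcal G$. The idea is due to Kun [16]. We need only a version for the average degree, which follows from a deletion argument.

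**Lemma 5.** *If $\mathfrak G$ does not have property A, there are integers $r,D,n_0$ with the following property. For every $g\ge3$ there are a graph $\mathcal G\in\mathfrak G$, a graph $\mathcal S=(V_0,E_0)$ and a map $\pi:V_0\to\mathcal V$ such that:*

- *$\mathcal S$ has girth greater than $g$ and degrees at most $D$;*
- *$\pi$ is at most $n_0$-to-one and maps adjacent vertices to adjacent or equal nodes;*
- *$|E_0|-|V_0|\ge|E_0|/(3r)>0$.*

**Proof.** Take $\alpha$ from Lemma 3. Put $\lambda=1-\alpha^2/(4\Delta^2)$, and choose $r$ with $\lambda^r\le1/8$. Given $g$, take $\mathcal H$ from Lemma 3 with $K=\Delta^{rg+1}$, and let $N$ be its number of vertices.

The matrix $W=I-L/(2\Delta)$ on $\mathcal H$ is stochastic and positive semidefinite. By Lemma 4, its principal submatrix on any ball of radius $rg$ has norm at most $\lambda$. Closed walks of length at most $rg$ stay in the ball around their starting point, so

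$$(W^t)_{vv}\le\lambda^t\qquad(t\le rg).$$

Since $W^r$ is positive semidefinite, all its entries are at most $1/8$.

Form a new graph on the vertices of $\mathcal H$ by joining distinct $u,v$ independently with probability $4(W^r)_{uv}$. The expected number of edges is

$$2\sum_v\big(1-(W^r)_{vv}\big)\ge7N/4.$$

The expected number of cycles of length at most $g$ is bounded by

$$\sum_{l=3}^g4^l\operatorname{tr}W^{rl}\le N\sum_{l\ge3}2^{-l}=N/4.$$

Delete one edge from each such cycle. For some outcome, this leaves a graph of girth greater than $g$ with $m\ge3N/2$ edges.

Every edge of this graph joins nodes at distance at most $r$ in $\mathcal G$. Subdivide it into a path of $r$ edges, and map this path along a shortest path of $\mathcal G$, with pauses where necessary. This defines $\mathcal S$ and $\pi$, with $D=\Delta^{r+1}$ and $n_0=1+rD^2$. Finally, $|E_0|=rm$ and $|E_0|-|V_0|=m-N\ge m/3$. ∎

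**Proof of Theorem 3.** Take $r,D,n_0$ from Lemma 5. Choose $\beta\in(0,1/2)$ with binary entropy $H_2(\beta)<1/(6r)$, and put

$$\epsilon_0=\beta^2/(4D^2).$$

These constants do not depend on $R$. Given $R$, let $C=n_0\Delta^{4R+1}$ and $m=6rCD$, and apply Lemma 5 with $g=3\cdot2^m$. Call $u,v\in V_0$ close if $\operatorname{dist}(\pi u,\pi v)\le4R$. There are at most $C|V_0|\le C|E_0|$ close pairs.

*Step 1: A gap in the distances.* Close vertices can be far apart in $\mathcal S$. To obtain the transitivity in (4), we remove a range of intermediate distances.

The intervals $(2^i,2^{i+1}]$, $0\le i<m$, are disjoint. Hence there is a $t=2^i$ such that at most $C|E_0|/m$ close pairs have $\mathcal S$-distance in $(t,2t]$. Delete one vertex from each of these pairs. At most $DC|E_0|/m=|E_0|/(6r)$ edges are lost. The remaining graph $(V_1,E_1)$ therefore has $|E_1|-|V_1|\ge|E_0|/(6r)$, and in particular

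$$|E_1|-|V_1|\ge|E_1|/(6r)>0.\tag{9}$$

Moreover, for close $u,v\in V_1$,

$$\operatorname{dist}_{\mathcal S}(u,v)\le2t\quad\Longrightarrow\quad\operatorname{dist}_{\mathcal S}(u,v)\le t.\tag{10}$$

Here and below, $\mathcal S$-distances refer to the graph before the deletion.

*Step 2: Choice of the signs.* For a signing $\sigma$ of $E_1$ and a set $X\subseteq V_1$, let $\varphi(X)$ be the minimum, over $s\in\{\pm1\}^X$, of the number of edges within $X$ for which $s_us_v\ne\sigma_{uv}$.

At most $2^{|V_1|+H_2(\beta)|E_1|}$ signings have $\varphi(V_1)\le\beta|E_1|$. By (9), this number is less than $2^{|E_1|}$. We may therefore fix $\sigma$ with $\varphi(V_1)>\beta|V_1|$. Extend it by $+1$ to $E_0$.

Let $U\subseteq V_1$ be inclusion-minimal with $\varphi(U)>\beta|U|$. For nonempty $X\subseteq U$, let $e(X)$ count the edges between $X$ and $U\setminus X$. Then

$$\beta|U|<\varphi(U)\le\varphi(X)+e(X)+\varphi(U\setminus X)\le\varphi(X)+e(X)+\beta|U\setminus X|,$$

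so that $\varphi(X)+e(X)>\beta|X|$.

On the graph induced on $U$, a $\{0,\pm1\}$-vector $s$ with support $X$ thus satisfies

$$\sum_{uv}|s_u-\sigma_{uv}s_v|\ge2\varphi(X)+e(X)\ge\beta|X|.$$

By Lemma 4, the signed Laplacian of this graph obeys $L_\sigma\ge2D\epsilon_0I$.

*Step 3: The networks.* Take $U$ as the set of state coordinates, and place $u$ at the node $\pi u$. Define

$$A^-=\frac{\epsilon_0}2I-\frac{L_\sigma}{2D},\qquad A^+=\frac{\epsilon_0}2I-\frac{L}{2D}.$$

Both matrices are sparse and have norm at most 1. We have $\operatorname{He}A^-\le-\epsilon_0I$ and $A^+\mathbf 1=\frac{\epsilon_0}2\mathbf 1$. This proves claims 1 and 2.

*Step 4: The local sign rule.* For close $u,v\in U$ with $\operatorname{dist}_{\mathcal S}(u,v)\le t$, let $h(u,v)$ be the product of $\sigma$ along the unique shortest path in $\mathcal S$. For the other close pairs, put $h(u,v)=0$.

Suppose that $u,v,w$ are pairwise close and $h(u,v)h(v,w)\ne0$. By (10), $h(u,w)\neq0$. The three shortest paths form a closed walk of length at most $3t\le g$. Their union is therefore a tree, and the walk uses every edge an even number of times. This proves (4).

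On edges, $h(u,v)=\sigma_{uv}$. Lemma 1 now gives claim 3. ∎

### 5.2 The main result

**Theorem 4.** *Let $\mathfrak G$ be a class of finite connected graphs of bounded degree.*

*(a) Problem 1(i) is solvable if and only if $\mathfrak G$ is uniformly tree-like.*

*(b) Problem 1(ii) is solvable if and only if $\mathfrak G$ has property A. In that case it is solved by the LMIs (6), with a radius that depends only on $\mathfrak G$ and $\epsilon$.*

**Proof.** Part (b) follows from Theorems 1 and 3. Sufficiency in (a) is Theorem 2.

For necessity in (a), we use the layering partition of [23]. Fix a root, and call the distance from it the level of a node. Put two nodes of level $i$ into the same part if a path within the levels $\ge i$ joins them. Edges within a level stay inside a part, and every part other than the root has exactly one neighbouring part on the preceding level. The quotient is therefore a tree.

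Suppose that $\mathfrak G$ is not uniformly tree-like. Given $R$, put $t=8R+1$. In some graph of the class, one part contains nodes $k,j$ with $\operatorname{dist}(k,j)>4t$. Let $i$ be their level, and let $Q$ be a simple path between them within the levels $\ge i$.

Let $T_k,T_j$ be the paths from $k$ and $j$ to their nearest common ancestor in a breadth-first search tree. Both are shortest paths of length greater than $2t$, and together with $Q$ they form a cycle. Let $a$ be the node of $T_k$ at distance $t$ from $k$, and let $e$ be the next edge of $T_k$ towards the root.

Every node of the cycle at distance less than $t$ from $a$ lies on $T_k$. Indeed, its level lies strictly between $i-2t$ and $i$. This excludes $Q$, and membership in $T_j$ would give $\operatorname{dist}(k,j)<4t$.

Place one state at each node of the cycle. For close $u,v$, put $h(u,v)=-1$ if both lie on $T_k$, on opposite sides of $e$. Otherwise put $h(u,v)=1$. If a pairwise close triple contains a pair with $h=-1$, then the triple lies within distance $8R$ of $a$, and hence on $T_k$. So (4) holds.

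Let $\sigma$ be $-1$ on $e$ and $+1$ on the other edges of the cycle. Then $h=\sigma$ on these edges. Also $L_\sigma>0$, because the product of the signs around the cycle is $-1$. Choose $0<\rho<\lambda_{\min}(L_\sigma)$, and put

$$A^-=(\rho I-L_\sigma)/4,\qquad A^+=(\rho I-L)/4,\qquad B=E=I.$$

The first network is SPR and the second is unstable. By Lemma 1, no sound test of radius $R$ accepts the first. ∎

## 6 An example with optimal radius

We finally show that the order $1/\epsilon$ in Corollary 1 cannot be improved by any choice of local test.

**Theorem 5.** *For every $R\ge1$, there is a network on a square grid, with at most three states per node and margin $1/(168R)$, that no sound local test of radius $R$ accepts.*

**Proof.** Let $\ell=24R+4$, and consider the boundary cycle of a square with perimeter $\ell$. Distances along this cycle are at most twice the distances in the grid.

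Let $S$ be the cyclic shift on this cycle, with the sign of one edge reversed, and put $K=(S-S^\top)/2$. Since $S^\ell=-I$, the eigenvalues of $K$ are $\mathrm i\sin((2m+1)\pi/\ell)$. As $\ell$ is even, their moduli are at least $2/\ell$. Hence $X=K^{-1}/\ell$ is skew-symmetric with $\|X\|\le1/2$. Define

$$\Gamma=\begin{bmatrix}K&I/\ell\\I/\ell&-K\end{bmatrix},\qquad A^-=\frac12\Big(\Gamma-\frac{1}{2\ell}I\Big),\qquad P=\frac23\begin{bmatrix}I&X\\X^\top&I\end{bmatrix}.$$

Then $\|A^-\|\le1$ and $\frac13I\le P\le I$. The matrix

$$P\Gamma=\tfrac23\operatorname{diag}\big(K+X/\ell,\,-K-X/\ell\big)$$

is skew-symmetric, so

$$\operatorname{He}(PA^-)=-\frac{P}{2\ell}\le-\frac1{6\ell}I\le-\frac1{168R}I.$$

To supply ports, add a decoupled system $\dot x=-x+u$, $y=x$ at each node of the cycle. The margin $1/(168R)$ is retained.

Let $A^+$ be obtained in the same way from the unsigned shift. Then $K\mathbf 1=0$, and $A^+$ has the eigenvalue $1/(4\ell)>0$.

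Three pairwise close nodes are joined by shortest arcs of total length at most $24R<\ell$. The product of the signs along shortest arcs is therefore a local sign rule, and it carries $A^-$ to $A^+$. Lemma 1 completes the proof. ∎

The same square lies isometrically in grids of higher dimension. The smallest radius in Problem 1(ii) is thus $\Theta(1/\epsilon)$ for the grids of any fixed dimension at least 2, and for the planar graphs with any fixed degree bound $\Delta\ge4$.

## 7 Conclusion

For graphs of bounded degree, the topology decides how much of the KYP-Lemma local tests can recover. Exact recovery with a fixed radius is possible precisely on uniformly tree-like classes. Recovery up to an arbitrary margin is possible precisely under property A. In the latter problem, the quadratic conditions (6) succeed whenever any local test does. Non-quadratic storage functions and dynamic multipliers do not extend the range of admissible topologies, and on planar graphs and grids they do not improve the order of the radius.

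## References

[1] J. Wu and F. Allgöwer. Distributed nonlinear observer with robust performance – a circle criterion approach. arXiv:1604.03014, 2016.

[2] A. Rantzer. On the Kalman-Yakubovich-Popov lemma. *Systems & Control Letters* 28, 1996.

[3] M. Arcak and P. Kokotović. Nonlinear observers: a circle criterion design and robustness analysis. *Automatica* 37, 2001.

[4] C. Langbort, R. S. Chandra and R. D'Andrea. Distributed control design for systems interconnected over an arbitrary graph. *IEEE Trans. Automatic Control* 49, 2004.

[5] C. Meissen, L. Lessard, M. Arcak and A. Packard. Compositional performance certification of interconnected systems using ADMM. *Automatica* 61, 2015.

[6] A. Jokić and I. Nakić. On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854, 2019.

[7] M. S. Andersen, S. Khoshfetrat Pakazad, A. Hansson and A. Rantzer. Robust stability analysis of sparsely interconnected uncertain systems. *IEEE Trans. Automatic Control* 59, 2014.

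[8] Y. Zheng, M. Kamgarpour, A. Sootla and A. Papachristodoulou. Scalable analysis of linear networked systems via chordal decomposition. *European Control Conference*, 2018.

[9] G. Yu. The coarse Baum-Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.* 139, 2000.

[10] R. Willett. Some notes on property A. arXiv:math/0612492, 2006.

[11] H. Sako. Property A and the operator norm localization property for discrete metric spaces. *J. Reine Angew. Math.* 690, 2014.

[12] B. Fu, K. Li and J. Zhang. Quasi-locality and weak containment for Roe algebras. arXiv:2611.21255, 2026.

[13] J. Deng and G. Tian. Property A and the identification of the maximal and reduced uniform Roe algebras. arXiv:2611.20074, 2026.

[14] G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.* 149, 2021.

[15] M. Romero, M. Wrochna and S. Živný. Treewidth-pliability and PTAS for Max-CSPs. arXiv:1911.03204, 2019.

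[16] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982, 2013.

[17] M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. *STOC*, 2009.

[18] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015.

[19] H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[20] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot and A. Scott. Asymptotic dimension of minor-closed families and Assouad-Nagata dimension of surfaces. *J. Eur. Math. Soc.* 26, 2024.

[21] J. Agler, J. W. Helton, S. McCullough and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107, 1988.

[22] L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.* 41, 2012.

[23] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European J. Combin.* 21, 2000.
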